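# Which Preferences Can Deductive ASPIC$^{\ominus}$ Respect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deductive ASPIC$^{\ominus}$, due to Cramer and Friese, combines undercuts, gen-rebuttals and preferences with five rationality postulates under preferred semantics. We ask which ways of comparing arguments it can accommodate, working over propositional logic and with total orderings. We first show that its admissible labelings do not depend on the preferences at all. The cause is an infinite regress along supports. Requiring rejection to be well-founded removes the regress and changes nothing on finite abstract frameworks. For the resulting semantics we classify all orderings that compare arguments by the grades of the defeasible rules they use, each rule counted once. Such an ordering satisfies non-interference if and only if it is the weakest-link ordering, possibly with ties broken by the number of rules, and the tie-breaking never affects an extension. An ordering that compares only the grades of the last defeasible rules satisfies non-interference if and only if it has no effect on extensions. The classification needs undercuts, and it does not extend to orderings that depend on the tree structure of arguments.

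## 1. Introduction

In ASPIC-style structured argumentation [1], arguments are assembled from strict and defeasible rules and then evaluated with semantics in the tradition of Dung [2]. Preferences are usually given on the defeasible rules and must be *lifted* to arguments. One can compare weakest rules, strongest rules or last rules, or one can combine weights. This choice is commonly left to the modeler.

The resulting formalisms are assessed by rationality postulates. *Closure*, *direct consistency* and *indirect consistency* [3] concern the conclusions of one extension. *Non-interference* and *crash-resistance* [4] limit the influence of information on an unrelated subject.

Cramer and Friese [5] recently introduced Deductive ASPIC$^{\ominus}$ in order to obtain all five postulates under preferred semantics in the presence of undercuts, gen-rebuttals and preferences. Applications of strict rules are recorded as joint supports, and rejection travels backwards along them. Preferences play a role there that they do not play in attack-based formalisms: they select the member of a supporting set that receives the rejection. The lifting used in [5] is the elitist weakest link. We ask which other liftings could take its place.

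The answer has two parts. Both concern classical propositional logic and total orderings of arguments.

1. With the definitions of [5], every ordering yields the same admissible labelings (Theorem 1). For example, preferring ${\Rightarrow}q$ strictly to ${\Rightarrow}\lnot q$ does not prevent a preferred extension from concluding $\lnot q$. This does not contradict the postulates stated in [5], but it means that they hold for a semantics in which preferences have no effect.
2. If rejection is required to be well-founded, preferences do have an effect, and non-interference then determines the lifting. Among all liftings of the grades of the rules used in an argument, only weakest link satisfies the postulate, up to a tie-breaking that changes no extension (Theorem 2). We assume no monotonicity, continuity or independence property of the lifting. Last-link liftings satisfy the postulate only when they have no effect (Theorem 3).

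Section 2 discusses earlier work and Section 3 presents two motivating examples. Section 4 recalls the formalism and proves Theorem 1. Section 5 introduces well-founded rejection, and Section 6 contains the classification and two results on its limits. Sections 7 and 8 give open questions and a summary.

## 2. Related Work

The closest work is [5], whose definitions we use. It builds on the joint supports of Cramer and Bhadra [6] and the gen-rebuttals of Heyninck and Straßer [7]. Our sufficiency proof uses a form of the reduced arguments of [5].

Several papers give sufficient conditions for the postulates. Modgil and Prakken [1] derive consistency in ASPIC+ from conditions that include a "reasonable" ordering of arguments. Wu and Podlaszewski [8] obtain non-interference without preferences by deleting inconsistent arguments. Heyninck and Straßer treat grounded semantics with weakest link [7] and, for a class of liftings, preordered rules [9]. Borg and Straßer [10] give general criteria for non-interference, and D'Agostino and Modgil [11] obtain the postulates in a dialectical version of ASPIC+.

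Liftings have also been studied in their own right. The weakest-link principle was advocated by Pollock [12]. Maly and Wallner [13] study and characterize lifting operators through postulates on the ranking of sets. Spaans [14] compares numerical strength measures through principles of a similar kind.

The conditions in [13,14] are imposed on the ordering itself. We impose one established postulate on the *conclusions* and derive the ordering from it. We know of no earlier result that derives weakest link from non-interference. Our result concerns rejection along supports and places no restriction on the other formalisms above.

## 3. Conceptual Motivation

In Deductive ASPIC$^{\ominus}$, an argument may be rejected because a chain of supports leads from it to a defeated argument, with all side premises accepted. A preference test is meant to prevent rejection in favor of something weaker. The test is applied at the first link. The later arguments on the chain must be rejected too, but they may be rejected because of other chains.

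**Example 1.** Let $a:{\Rightarrow}q$ be strictly stronger than $d:{\Rightarrow}\lnot q$. Put $a_0=a$ and $a_{i+1}:a_i\to q$. Accept all arguments that do not use the rule of $a$, and reject the others. The argument $b_i:a_i,d\to q\wedge\lnot q$ is defeated by a strict argument. The rejection of $a_i$ is therefore justified by the chain
$$(\{a_i\},a_{i+1}),\quad(\{a_{i+1},d\},b_{i+1}).$$
Its first link has no side premise, so the test is passed. Each $a_i$ defers the comparison with $d$ to its successor, and the comparison is never made. Forbidding the rule $q\to q$ would not help, since repeated double negation has the same effect.

The remedy, familiar from logic programming [15], is to compute the rejected arguments as a least fixed point. The choice of lifting then matters.

**Example 2.** Give $a$ weight $0.9$ and $d$ weight $0.85$, and let the strength of an argument be the product of the weights of its rules. With well-founded rejection, $d$ cannot be accepted. Now add an unrelated argument $c:{\Rightarrow}w$ of weight $0.9$. The argument $a,c\to q\wedge w$ has strength $0.81$ and is defeated by $d$. Since $c$ is as strong as $a$, the rejection passes to $a$. Information about $w$ has made $\lnot q$ acceptable.

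So unrelated rules must not be able to weaken an argument too much. We will use undercuts to show that they must not be able to strengthen it either. Together, these two requirements lead to weakest link.

## 4. Deductive ASPIC$^{\ominus}$

### 4.1. Arguments and labelings

We use classical propositional logic with infinitely many atoms and no truth constants. An *argumentation system* (AS) consists of a satisfiable set $AX$ of axioms, a set $R_d$ of defeasible rules $\phi_1,\dots,\phi_m\Rightarrow\phi$ with $m\geq0$, and a partial naming function $n$ from $R_d$ to formulas. The strict rules are ${\to}\phi$ for $\phi\in AX$ and all $\phi_1,\dots,\phi_m\to\phi$ with $\{\phi_1,\dots,\phi_m\}\vDash\phi$. An AS is *finite* if $AX$ and $R_d$ are finite. Even a finite AS has infinitely many arguments.

Arguments are finite trees of rule applications. We write $a^C$, $Sub(a)$ and $DR(a)$ for the conclusion, the sub-arguments and the set of defeasible rules of $a$, and extend this notation to sets of arguments. An argument is *strict* if $DR(a)=\emptyset$ and *defeasible* otherwise.

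An *ordering* is a total preorder $\preceq$ on the arguments in which all strict arguments are equivalent and strictly above all defeasible ones. The argument $a$ *undercuts* $b$ if, for some $r\in DR(b)$, one of $a^C$ and $n(r)$ is the negation of the other. It *gen-rebuts* $b$ if $b$ is defeasible and $a^C=\lnot\bigwedge\Gamma$ for some $\Gamma\subseteq Sub(b)^C$. It *defeats* $b$ if it undercuts $b$, or if it gen-rebuts $b$ and $b\preceq a$.

A *support* is a pair $(S,b)$ where $b$ has a strict top rule and $S$ is its set of immediate sub-arguments. A *support chain* is a sequence of supports $(S_0,b_0),\dots,(S_k,b_k)$ with $b_{i-1}\in S_i$. The arguments, defeats, supports and ordering form a *Joint Support Bipolar Argumentation Framework* (JSBAF). The next definition applies equally to the abstract JSBAFs of [5], whose supports are required to be acyclic.

**Definition 1** ([5, Definitions 2 and 3]). Let $L$ label each argument IN, OUT or UNDEC.

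1. An argument $a$ is *legally IN* if all its defeaters are OUT, and every support $(S,c)$ in which $a$ is a $\preceq$-least member of $S$ satisfies one of the following:
   - (a) $c$ is IN;
   - (b) $c$ is UNDEC and some member of $S\setminus\{a\}$ is not IN;
   - (c) $c$ is OUT, and $S\setminus\{a\}$ has an OUT member or two UNDEC members.
2. An argument $a$ is *legally OUT* if it has an IN defeater, or if there is a support chain $(S_0,b_0),\dots,(S_k,b_k)$ with $a\in S_0$ such that:
   - all $b_i$ are OUT and $b_k$ has an IN defeater;
   - $S_0\setminus\{a\}$ and all $S_i\setminus\{b_{i-1}\}$ are contained in $in(L)$;
   - $a\preceq d$ for all $d\in S_0\setminus\{a\}$.

$L$ is *admissible* if all strict arguments are IN, all IN arguments are legally IN, and the OUT arguments are exactly the legally OUT ones. The *preferred extensions* are the maximal sets $in(L)$ with $L$ admissible.

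In item 2(e) of [5, Definition 2], the set in the preference test is printed without an index. The text preceding that definition specifies $S_0$, and we follow it.

### 4.2. Sets of rules

For $X\subseteq R_d$, let $H(X)$ consist of the axioms and the heads of the rules in $X$. We call $X$ *consistent* if $H(X)$ is satisfiable. A *trace* is a set of the form $DR(a)$.

For a finite non-empty set $S$ of arguments, let $\langle S\rangle$ be an argument that derives $\bigwedge S^C$ from $S$ by one strict rule. Then $(S,\langle S\rangle)$ is a support. This also shows that finite unions of traces are traces.

**Lemma 1.**
1. $H(DR(a))$ entails every formula in $Sub(a)^C$.
2. A finite set $Y\subseteq R_d$ is a trace iff it has an enumeration $r_1,\dots,r_k$ in which $H(\{r_1,\dots,r_{i-1}\})$ entails the antecedents of $r_i$ for each $i$. If $Y$ is a trace and $H(Y)\vDash\phi$, then some argument $a$ has $DR(a)=Y$ and $a^C=\phi$.
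3. If $S$ is a set of arguments and $DR(S)$ is inconsistent, then there are a finite $F\subseteq S$ and a strict argument $u$ such that every $b$ with $F\cup\{u\}\subseteq Sub(b)$ is defeated by a strict argument.

*Proof.* Item 1 follows by induction on $a$.

For item 2, list the rules of an argument by first occurrence in a post-order traversal and apply item 1. Conversely, given an enumeration, build arguments $a_i$ with top rule $r_i$ in turn. Each antecedent of $r_i$ is derived by one strict rule from $a_1,\dots,a_{i-1}$ and finitely many axioms. A final strict rule derives $\phi$ from all the $a_i$ and finitely many axioms.

For item 3, compactness gives a finite $F$ and finitely many axioms that are unsatisfiable together with the heads of $DR(F)$. Let $u$ derive the conjunction of these axioms, or a tautology if there are none. Then $Sub(b)^C$ is unsatisfiable, so $b$ is defeasible by item 1. The strict argument ${\to}\lnot\bigwedge Sub(b)^C$ defeats $b$. ∎

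### 4.3. Independence of the ordering

A set $E$ of arguments is *closed* if $S\subseteq E$ implies $b\in E$ for every support $(S,b)$. A closed set contains all strict arguments. Define
$$Ex(E)=\{a\mid \text{a member of }E\text{ undercuts }a,\text{ or }DR(E)\cup DR(a)\text{ is inconsistent}\}.$$

**Theorem 1.** For every AS and every ordering, a labeling $L$ with $E=in(L)$ is admissible iff

1. $E$ is closed,
2. $out(L)=Ex(E)$, and
3. every argument that undercuts a member of $E$ lies in $Ex(E)$.

In particular, the admissible labelings and the preferred extensions do not depend on the ordering.

We first collect the properties of $Ex$ that the proof needs.

**Proposition 1.** Let $E$ be closed, and suppose that no member of $E$ undercuts a member of $E$.
1. $Ex(E)$ contains every argument that is defeated by a member of $E$ or gen-rebuts a member of $E$.
2. If $(S,b)$ is a support, $a\in S$, $S\setminus\{a\}\subseteq E$ and $b\in Ex(E)$, then $a\in Ex(E)$.
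3. If $in(L)=E$, then every legally OUT argument lies in $Ex(E)$.
4. If $DR(E)\cup DR(a)$ is inconsistent, then there is $e\in E$ such that every $b$ with $a,e\in Sub(b)$ is defeated by a strict argument.

*Proof.* If $c$ gen-rebuts $b$, then $DR(c)\cup DR(b)$ is inconsistent by Lemma 1(1). This gives item 1. For item 2, note that $DR(b)\subseteq DR(a)\cup DR(E)$ and that no rule in $DR(E)$ is the target of an undercut from $E$. Item 3 follows from items 1 and 2 by going backwards along the chain. For item 4, apply Lemma 1(3) to $E\cup\{a\}$ and take $e=\langle(F\cap E)\cup\{u\}\rangle$. ∎

*Proof of Theorem 1.* $\rightarrow$: Let $L$ be admissible, and let $(S,b)$ be a support with $S\subseteq E$. If $S=\emptyset$, then $b$ is strict and hence IN. Otherwise a least member of $S$ is legally IN, and only case 1(a) of Definition 1 can apply. So $E$ is closed. All defeaters of members of $E$ are OUT, so Proposition 1 applies and gives $out(L)\subseteq Ex(E)$. This also proves condition 3.

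Now let $a\in Ex(E)$. If a member of $E$ undercuts $a$, then $a$ is OUT. Otherwise take $e$ from Proposition 1(4) and let $b=\langle\{a,e\}\rangle$. Then $b$ is OUT, and $a\notin E$ because $E$ is closed. If $a\preceq e$, the chain $(\{a,e\},b)$ makes $a$ legally OUT. If $e\preceq a$, then case 1(c) for the legally IN argument $e$ forces $a$ to be OUT. This proves condition 2.

$\leftarrow$: Assume the three conditions. Since $E$ and $out(L)=Ex(E)$ are disjoint, Proposition 1 applies. Strict arguments are IN because $E$ is closed.

Let $a\in E$. Its defeaters are OUT by condition 3 and Proposition 1(1). Consider a support $(S,c)$ with $a\in S$ and $c\notin E$. Then $S\setminus E\neq\emptyset$, which gives 1(b) if $c$ is UNDEC. Suppose $c$ is OUT. If $S\setminus E$ has at least two members, then 1(c) holds. If it has one member, that member is OUT by Proposition 1(2), and 1(c) holds again. So $a$ is legally IN.

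Legally OUT arguments are OUT by Proposition 1(3). Conversely, let $a\in Ex(E)$. If a member of $E$ undercuts $a$, then $a$ is legally OUT. Otherwise take $e$ from Proposition 1(4), and put $a'=\langle\{a\}\rangle$ and $b=\langle\{a',e\}\rangle$. Both arguments use all rules of $a$, so both are OUT. The chain $(\{a\},a'),(\{a',e\},b)$ ends in an argument with a strict defeater, and its preference test is vacuous. So $a$ is legally OUT. ∎

## 5. Well-Founded Rejection

### 5.1. Definition

**Definition 2.** For a set $E$ of arguments, $W(E)$ is the least set such that:

- every argument defeated by a member of $E$ lies in $W(E)$;
- if $(S,b)$ is a support, $b\in W(E)$, $a$ is a $\preceq$-least member of $S$ and $S\setminus\{a\}\subseteq E$, then $a\in W(E)$.

An admissible labeling $L$ is *well-founded* if $out(L)=W(in(L))$. The *wf-preferred extensions* are the maximal sets $in(L)$ with $L$ admissible and well-founded.

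Unfolding the definition gives the chains of Definition 1 with the preference test applied at every link. The operator $W$ is monotone. The next proposition and its proof show that the new requirement excludes only infinite regresses.

**Proposition 2.** Every admissible labeling $L$ of a JSBAF satisfies $W(in(L))\subseteq out(L)$. If the JSBAF has finitely many arguments, then $L$ is well-founded.

*Proof.* The set $out(L)$ satisfies both clauses of Definition 2. For the second clause, put $(S,b)$ in front of the chain that makes $b$ legally OUT, or use $(S,b)$ alone if $b$ has an IN defeater. This proves the inclusion.

If $a\in out(L)\setminus W(in(L))$, then $a$ is legally OUT through a chain, and the argument $b_0$ of that chain again lies in $out(L)\setminus W(in(L))$. Repeating this step produces an infinite support chain. No such chain exists in a finite JSBAF, since supports are acyclic. ∎

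### 5.2. Extensions as sets of rules

Let $X,Y\subseteq R_d$. We say that $X$ *undercuts* $Y$ if $H(X)\vDash\lnot n(r)$ for some $r\in Y$. We say that $X$ *excludes* $Y$ if $X$ undercuts $Y$ or $X\cup Y$ is inconsistent. A set is *founded* if it is a union of traces.

Let $Arg(X)=\{a\mid DR(a)\subseteq X\}$, which is a closed set. If $X$ is founded, Lemma 1 and compactness show that $DR(Arg(X))=X$ and that $Arg(X)^C$ is the set of consequences of $H(X)$. Hence
$$a\in Ex(Arg(X))\quad\text{iff}\quad X\text{ excludes }DR(a).\tag{1}$$

**Definition 3.** A founded set $X$ is *defensible* if it does not exclude itself and it excludes every trace that undercuts it. An argument $a$ is a *rival* of $X$ if $X\cup DR(a)$ is inconsistent and $X$ does not undercut $DR(a)$. A defensible set $X$ is *acceptable* if all its rivals lie in $W(Arg(X))$.

If $DR(a)$ is inconsistent, then $a\in W(Arg(X))$ for every $X$, by Lemma 1(3) and the support of $\langle\{a,u\}\rangle$. So only rivals with a consistent trace need to be checked.

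**Proposition 3.** For every ordering, the preferred extensions are the sets $Arg(X)$ with $X$ maximal defensible, and the wf-preferred extensions are the sets $Arg(X)$ with $X$ maximal acceptable. The empty set is acceptable, and every acceptable set lies in a maximal one.

*Proof.* Let $L$ be admissible, $E=in(L)$ and $X=DR(E)$. Then $X$ is founded and $E\subseteq Arg(X)$. It is consistent, since otherwise $Ex(E)$ would contain every argument.

Let $Y$ be a trace that undercuts $X$. By Lemma 1(2), some argument $c$ with $DR(c)=Y$ undercuts a member of $E$. By Theorem 1, $c\in Ex(E)$, so $X$ excludes $Y$. Moreover $Y\not\subseteq X$. Otherwise $X\cup Y$ would be consistent, so a member of $E$ would undercut $c$ on a rule in $X$, and would therefore undercut a member of $E$. By compactness, $X$ does not undercut itself. Thus $X$ is defensible. If $L$ is well-founded, the rivals of $X$ lie in $Ex(E)=W(E)\subseteq W(Arg(X))$, so $X$ is acceptable.

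Conversely, let $X$ be defensible and $E=Arg(X)$. By (1) and Theorem 1, there is an admissible labeling with $in(L)=E$ and $out(L)=Ex(E)$. If $X$ is acceptable, every member of $Ex(E)$ is undercut by a member of $E$ or is a rival, and so lies in $W(E)$. By Proposition 2, $L$ is well-founded. The two descriptions follow because $X\mapsto Arg(X)$ preserves and reflects inclusion on founded sets.

The empty set is defensible and has no rival with a consistent trace. By compactness and the monotonicity of $W$, the union of a chain of acceptable sets is acceptable. Zorn's Lemma gives the last claim. ∎

### 5.3. Rationality postulates

To compare different systems, we fix a non-empty set $G$ of *grades* and let every defeasible rule carry a grade. Grades may be numbers, priority levels or labels without any order. A *policy* assigns an ordering to every graded AS. Given a policy, let $\mathcal C(AS)$ be the family of conclusion sets of the wf-preferred extensions.

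Let $Atoms(AS)$ be the set of atoms in the axioms, defeasible rules and names of $AS$. For systems $AS_1$ and $AS_2$ with disjoint atoms, the union $AS_+$ collects their axioms, rules, names and grades. A policy satisfies *non-interference* if for all such pairs and $i\in\{1,2\}$,
$$\mathcal C(AS_i)|_{Atoms(AS_i)}=\mathcal C(AS_+)|_{Atoms(AS_i)},\tag{2}$$
where the restriction keeps, in each conclusion set, the formulas over the given atoms.

Our unions preserve the preferences within each part. In [5], the preorder of a union only has to contain the two given preorders. That permits making all rules equivalent, so the postulate in that form can hold only if preferences have no effect on conclusions.

The other four postulates hold for every policy. By Proposition 3, extensions exist and their conclusion sets are satisfiable and closed under the strict rules. This gives closure and both forms of consistency. Crash-resistance fails only if some $AS_1$ that omits an atom $q$ has $\mathcal C(AS_1)=\mathcal C(AS_+)$ for every disjoint $AS_2$. This is impossible, because adding the axiom $q$ and adding the axiom $\lnot q$ give different families. Hence a policy satisfies all five postulates iff it satisfies non-interference.

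In a union, let $R_i$ be the set of defeasible rules of $AS_i$, and write $X_i=X\cap R_i$. Properties of $X_i$ are evaluated in $AS_i$.

**Proposition 4.** Let $X$ be a set of defeasible rules of $AS_+$.
1. $X$ is consistent iff $X_1$ and $X_2$ are. In that case $H(X)$ and $H(X_i)$ entail the same formulas over $Atoms(AS_i)$.
2. A consistent $X$ is a trace iff $X_1$ and $X_2$ are traces, and likewise for founded sets.
3. $X$ is defensible iff $X_1$ and $X_2$ are.
4. Equation (2) holds if the maximal acceptable sets of $AS_+$ are exactly the unions of a maximal acceptable set of $AS_1$ with one of $AS_2$.

*Proof.* Item 1 holds because models over disjoint atoms can be combined. Item 2 follows from item 1 and Lemma 1(2).

For item 3, let $X$ and $Y$ be consistent. By item 1, $X$ undercuts $Y$ iff $X_i$ undercuts $Y_i$ for some $i$, and the same holds for exclusion. Inconsistent traces are excluded by every set. So $X$ is defensible if both parts are. For the converse, apply the defensibility of $X$ to the traces $Y$ of $AS_i$. The other part of $Y$ is empty, and no consistent set excludes $\emptyset$.

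Item 4 follows from item 1 and Proposition 3. ∎

We now give a sufficient condition for non-interference, which we will use twice.

**Proposition 5.** Fix a policy. Let $s$ map arguments into a totally ordered set, with $s(a)$ depending only on $a$ and the grades of its rules. Suppose that:

- **(S1)** Whenever $X$ is defensible and does not undercut $DR(a)$, we have $a\in W(Arg(X))$ iff there is $e\in Arg(X)$ with $s(e)\geq s(a)$ and $DR(a)\cup DR(e)$ inconsistent.
- **(S2)** For every argument $a$ of a union with $DR(a)$ consistent, and for $i\in\{1,2\}$, there is an argument $a_i$ of $AS_i$ with $DR(a_i)=DR(a)\cap R_i$ and $s(a_i)\geq s(a)$.

Then the policy satisfies non-interference.

*Proof.* By Proposition 4, it suffices to show that a defensible $X$ is acceptable iff $X_1$ and $X_2$ are.

Let both parts be acceptable, and let $a$ be a rival of $X$ with a consistent trace. For some $i$, the argument $a_i$ is a rival of $X_i$. By (S1) in $AS_i$, there is $e\in Arg(X_i)$ with $s(e)\geq s(a_i)\geq s(a)$ and $DR(a_i)\cup DR(e)$ inconsistent. By (S1) in $AS_+$, we get $a\in W(Arg(X))$.

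Let $X$ be acceptable, and let $a$ be a rival of $X_i$ in $AS_i$. Then $a$ is a rival of $X$, so (S1) provides a suitable $e\in Arg(X)$. As $DR(e)$ is consistent, Proposition 4(1) shows that $DR(a)\cup DR(e_i)$ is inconsistent. Since $s(e_i)\geq s(e)\geq s(a)$, (S1) in $AS_i$ gives $a\in W(Arg(X_i))$. ∎

## 6. Liftings That Satisfy Non-Interference

### 6.1. The classification

A *lifting* is a total preorder $\trianglelefteq$ on the finite multisets of grades in which the empty multiset is strictly above all others. We write $\lhd$ for its strict part, $+$ for multiset sum and $[g]$ for a singleton. Finite sets of rules are compared through their multisets of grades. The *all-links policy* of a lifting sets $a\preceq b$ iff $DR(a)\trianglelefteq DR(b)$.

The *rank* of a grade $g$ is the equivalence class of $[g]$. Let $\mu(A)$ be the least rank of a grade in $A$, with $\mu(\emptyset)$ above all ranks. The *weakest-link lifting* for these ranks compares multisets by $\mu$ alone. Its all-links policy is the elitist weakest-link ordering of [5].

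**Theorem 2.** For the all-links policy of a lifting $\trianglelefteq$, the following are equivalent under wf-preferred semantics.

1. The policy satisfies non-interference.
2. It satisfies non-interference for finite systems without axioms.
3. For all non-empty multisets $A$ and $B$:
   - **(L1)** if $\mu(A)<\mu(B)$, then $A\lhd B$;
   - **(L2)** if $\mu(A)=\mu(B)$ and $|A|\geq|B|$, then $A\trianglelefteq B$.
4. Every system has the same wf-preferred extensions as under the weakest-link lifting for the same ranks.

For example, on $G=(0,1)$ the product, the average and the maximum (the democratic comparison) violate (L1). The leximin refinement of weakest link satisfies (L1) but violates (L2), since it prefers $[t,h]$ to $[t,t]$ when $t<h$. Thus even breaking ties by the second-weakest rule causes interference.

The proof has three parts. We describe $W$ in terms of traces, then prove that (L1) and (L2) are sufficient, and then that they are necessary.

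**Definition 4.** Let $X$ be defensible. A *step* leads from a trace $Y$ to $Y\cup Z_1\cup\dots\cup Z_m$, where $m\geq0$ and each $Z_j\subseteq X$ is a trace with $Y\trianglelefteq Z_j$. A trace is *refutable from* $X$ if finitely many steps lead from it to an inconsistent set.

**Proposition 6.** Under an all-links policy, let $X$ be defensible and suppose that it does not undercut $DR(a)$. Then $a\in W(Arg(X))$ iff $DR(a)$ is refutable from $X$.

*Proof.* Since $X$ does not undercut itself, the hypothesis is preserved when rules of $X$ are added to $DR(a)$.

$\rightarrow$: We use induction on the construction of $W$. If $e\in Arg(X)$ defeats $a$, it does so by a gen-rebut. Then $DR(a)\trianglelefteq DR(e)$, and one step reaches the inconsistent set $DR(a)\cup DR(e)$. If $a$ enters $W$ through a support $(S,b)$, then one step leads from $DR(a)$ to $DR(b)$, which is refutable by the induction hypothesis.

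$\leftarrow$: We use induction on the number of steps. The case of no steps was noted after Definition 3. Otherwise choose arguments $e_j$ whose traces are the sets $Z_j$ of the first step. The argument $\langle\{a,e_1,\dots,e_m\}\rangle$ lies in $W(Arg(X))$ by the induction hypothesis. Each $e_j$ lies in $Arg(X)$ and satisfies $a\preceq e_j$, so $a\in W(Arg(X))$. ∎

### 6.2. Sufficiency

**Proposition 7.** If a lifting satisfies (L1) and (L2), then its all-links policy satisfies (S1) and (S2) with $s(a)=\mu(DR(a))$.

*Proof.* (S2) follows from Proposition 4(2). For (S1), by Proposition 6, we must show that a trace $Y$ is refutable from $X$ iff $Y\cup Z$ is inconsistent for some trace $Z\subseteq X$ with $\mu(Z)\geq\mu(Y)$.

$\rightarrow$: By (L1), a step from a set $Y'$ adds only rules of rank at least $\mu(Y')$. So $\mu$ is constant along a refutation. Take $Z$ to be the union of all added traces.

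$\leftarrow$: Enumerate $Z$ as in Lemma 1(2), and let $P_i$ be the trace formed by its first $i$ rules. Since $X$ is consistent, $Y$ contains a rule outside $X$. For $0\le i<|Z|$ we therefore have
$$|Y\cup P_i|\geq i+1=|P_{i+1}|\qquad\text{and}\qquad\mu(Y\cup P_i)=\mu(Y)\leq\mu(P_{i+1}).$$
By (L1) or (L2), $Y\cup P_i\trianglelefteq P_{i+1}$. So the sets $Y\cup P_i$ form a refutation. ∎

### 6.3. Necessity

We use three kinds of finite systems without axioms.

- For $P=[g_1,\dots,g_k]$ with $k\geq0$ and grades $t,h$, the *fork* $F(P,t,h)$ has a rule ${\Rightarrow}p_i$ of grade $g_i$ for each $i$, together with
$$x:\ p_1,\dots,p_k\Rightarrow q\ \text{ of grade }t,\qquad y:\ p_1,\dots,p_k\Rightarrow\lnot q\ \text{ of grade }h.$$
It has no names.
- For a multiset $J$, the system $N(J)$ has one rule ${\Rightarrow}w_j$ for each element of $J$, with that grade and with distinct fresh atoms $w_j$. It has no names.
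- The system $N^*(J)$ is $N(J)$ with the names $n({\Rightarrow}w_j)=\lnot w_j$. Each of its rules undercuts itself.

We also write $P$ and $J$ for the corresponding sets of rules. Consider a fork, alone or united with $N(J)$ or $N^*(J)$. A set of rules is inconsistent iff it contains both $x$ and $y$. A consistent set is a trace iff it includes $P$ whenever it contains $x$ or $y$, and it yields $q$ iff it contains $x$. By Proposition 3, non-interference therefore implies:

> $(*)$ Some acceptable set of the fork contains $x$ iff some acceptable set of the union does.

**Proposition 8.** In any of these systems, a consistent trace $Y$ containing $y$ is refutable from $P\cup\{x\}$ iff $Y\trianglelefteq P+[t]$. In the fork alone, some acceptable set contains $x$ iff $P+[h]\trianglelefteq P+[t]$.

*Proof.* The set $P\cup\{x\}$ is defensible, since it is a consistent trace whose rules have no names. If $Y\trianglelefteq P+[t]$, one step adds $P\cup\{x\}$. Conversely, we have $P\subseteq Y$, so the first step that changes $Y$ uses a trace containing $x$. The only such trace within $P\cup\{x\}$ is the whole set.

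In the fork, $P\cup\{x\}$ is the only consistent founded set containing $x$, and $P\cup\{y\}$ is the only consistent trace of a rival. The second claim now follows from Proposition 6. ∎

In Propositions 9–11 we assume item 2 of Theorem 2. We first show that additional rules never strengthen an argument. The proof uses rules that a rival can employ but that no extension can contain.

**Proposition 9.** $A+B\trianglelefteq A$ for all multisets $A$ and $B$.

*Proof.* We may assume that $A$ is non-empty and write $A=P+[t]$. By Proposition 8, some acceptable set of $F(P,t,t)$ contains $x$. By $(*)$, so does some acceptable set $X$ of the union with $N^*(B)$. Since $X$ does not undercut itself, it contains no rule of $N^*(B)$. Hence $X=P\cup\{x\}$.

The set $Y=P\cup\{y\}\cup B$ is a consistent trace. It is inconsistent with $X$ and is not undercut by $X$, so it is refutable from $X$. Its multiset of grades is $A+B$, and Proposition 8 gives $A+B\trianglelefteq A$. ∎

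The next two proofs use rules that can be accepted, as in Example 2.

**Proposition 10.** The lifting satisfies (L1).

*Proof.* Let $A$ and $B$ be non-empty with $\mu(A)<\mu(B)$. Choose grades $t$ in $A$ and $h$ in $B$ of least rank, and write $B=[h]+J$. By Proposition 9, $A\trianglelefteq[t]$, so it suffices to show $[t]\lhd B$.

Suppose instead that $B\trianglelefteq[t]$. In the union of $F(\emptyset,t,h)$ and $N(J)$, consider the defensible set $X=\{x\}\cup J$. A consistent trace of a rival has the form $Y=\{y\}\cup J'$ with $J'\subseteq J$. By Proposition 9 and the choice of $h$, we have $Y\trianglelefteq[h]\trianglelefteq[j]$ for every grade $j$ in $J$. So one step adds all rules of $J$, each as a singleton trace. The resulting set has the multiset $B\trianglelefteq[t]$, so a second step adds $x$.

Hence $X$ is acceptable. By $(*)$ and Proposition 8 we get $[h]\trianglelefteq[t]$, which contradicts $\mu(A)<\mu(B)$. ∎

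**Proposition 11.** The lifting satisfies (L2).

*Proof.* We first prove an exchange property:
$$\text{if }\mu(P+[h])\leq\mu([t]),\text{ then }P+[h]\trianglelefteq P+[t].\tag{3}$$
By Proposition 9, the hypothesis gives $P+[h]\trianglelefteq[t]$. Unite $F(P,t,h)$ with $N([t])$, call the new rule $z$, and consider the defensible set $X=P\cup\{x,z\}$. The consistent traces of its rivals are $P\cup\{y\}$ and $P\cup\{y,z\}$. One step leads from the first to the second, because $P+[h]\trianglelefteq[t]$. From the second, one step adds $P\cup\{x\}$, because $P+[t]+[h]\trianglelefteq P+[t]$ by Proposition 9. So $X$ is acceptable, and (3) follows from $(*)$ and Proposition 8.

Now let $\mu(A)=\mu(B)$ and $|A|\geq|B|\geq1$. Choose a sub-multiset $A'$ of $A$ that has size $|B|$ and contains a grade of least rank. Then $A\trianglelefteq A'$ by Proposition 9. Replace that grade by a grade of least rank in $B$. Then replace the other elements of $A'$, one at a time, by the other elements of $B$. Every intermediate multiset has least rank $\mu(B)$, so (3) applies to each replacement. Thus $A'\trianglelefteq B$. ∎

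We can now combine these results.

*Proof of Theorem 2.* Item 1 implies item 2 trivially, and item 2 implies item 3 by Propositions 10 and 11.

Assume item 3. The weakest-link lifting for the same ranks also satisfies (L1) and (L2). By Proposition 7, both policies satisfy (S1) with the same function $s$, so they have the same acceptable sets. Item 4 follows from Proposition 3.

Finally, the weakest-link lifting satisfies non-interference by Propositions 5 and 7. So item 4 implies item 1. ∎

### 6.4. Last link and other policies

The set $LDR(a)$ of *last defeasible rules* consists of the top rule of $a$ if that rule is defeasible. Otherwise it is the union of the sets $LDR$ of the immediate sub-arguments. The *last-link policy* of a lifting sets $a\preceq b$ iff $LDR(a)\trianglelefteq LDR(b)$.

Call a system *antecedent-free* if none of its defeasible rules has an antecedent. On such systems, the last-link and all-links policies of a lifting coincide.

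**Theorem 3.** For the last-link policy of a lifting, the following are equivalent.

1. The policy satisfies non-interference under wf-preferred semantics.
2. $A\trianglelefteq[g]$ for every non-empty $A$ and every grade $g$. In particular, all grades have the same rank.
3. In every system, the wf-preferred extensions are the ordering-independent preferred extensions of Theorem 1.

*Proof.* Assume item 1. For $|A|=1$, the proof of Proposition 9 uses only antecedent-free systems. So every multiset containing $g$ is $\trianglelefteq[g]$, and it remains to show that all ranks are equal.

Suppose $[t]\lhd[h]$. By Proposition 8, no extension of $F(\emptyset,t,h)$ concludes $q$. Add the unrelated rule $z:\lnot(w\wedge\lnot w)\Rightarrow w$ of grade $h$. Let $e$ be the argument that applies $x$, derives $\lnot(w\wedge\lnot w)$ from $q$ by a strict rule, and then applies $z$. We have $DR(e)=\{x,z\}$ and $LDR(e)=\{z\}$.

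Every rival $a$ of the defensible set $X=\{x,z\}$ uses $y$. The set $LDR(a)$ is non-empty and has grades among $t$ and $h$, so $a\preceq e$. The argument $\langle\{a,e\}\rangle$ has sub-arguments for $q$ and $\lnot q$ and is thus defeated by a strict argument. Hence $a\in W(Arg(X))$. So $X$ is acceptable and some extension of the union concludes $q$, contradicting item 1. This proves item 2.

Assume item 2, and let $a$ be a rival of a defensible set $X$. Then $a$ is defeasible, so every argument with a defeasible top rule is at least as strong as $a$. Apply Lemma 1(3) to the set consisting of $a$ and all such arguments in $Arg(X)$. The support of $\langle F\cup\{a,u\}\rangle$ shows that $a\in W(Arg(X))$. So every defensible set is acceptable, and item 3 follows from Proposition 3.

Item 3 implies item 1 by Propositions 3 and 4. ∎

The necessity proof also constrains policies that are arbitrary on systems with antecedents.

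**Corollary 1.** Suppose that a policy satisfies non-interference and agrees, on antecedent-free systems, with the all-links policy of some lifting. Then on antecedent-free systems its wf-preferred extensions are those of the weakest-link lifting for the same ranks.

*Proof.* Proposition 9 for $|A|=1$ and Proposition 10 use only antecedent-free systems, and the latter needs the former only for $|A|=1$. So both are available, and (L1) gives the direction $\rightarrow$ in the proof of Proposition 7. For the direction $\leftarrow$, each rule of $Z$ forms a singleton trace that is at least as strong as $Y$, so one step adds all of $Z$. Hence (S1) holds on antecedent-free systems with $s(a)=\mu(DR(a))$, and this determines the acceptable sets. ∎

In [5], rules carry no grades and are only preordered. The comparison of two sets of rules could then depend on the whole rule base, for example through sums of positions in the preorder. This additional freedom does not help.

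An *ordinal scheme* $\Lambda$ assigns to each finite totally preordered set $(R,\leq)$ a total preorder on the subsets of $R$. We require that it places $\emptyset$ strictly on top, agrees with $\leq$ on singletons and is preserved by isomorphisms. Arguments are compared by applying $\Lambda(R_d,\leq)$ to their traces. A union may carry any total preorder that restricts to the two given ones.

**Corollary 2.** An ordinal scheme satisfies non-interference on finite systems iff it gives every finite system the same wf-preferred conclusions as the elitist weakest-link ordering.

*Proof.* $\leftarrow$: Grade the rules of a union by rational numbers according to its preorder and apply Theorem 2.

$\rightarrow$: Enumerate $G=\mathbb Q$. Let $R^m$ have $m$ elements of each of the first $m$ grades, preordered by grade. By isomorphism invariance, $\Lambda(R^m)$ induces a total preorder $\trianglelefteq_m$ on the multisets that fit into $R^m$. There are countably many pairs of multisets, so along some subsequence every comparison is eventually constant. The limit $\trianglelefteq$ is a lifting whose ranks are ordered like $\mathbb Q$.

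Let $AS$ be a finite graded system, with its rules preordered by grade. Choose $m$ such that its rules fit into $R^m$ and such that $\trianglelefteq_m$ and $\trianglelefteq$ agree on all subsets of $R_d$. Extend its rule set to a copy of $R^m$ by adding rules ${\Rightarrow}w_j\wedge\lnot w_j$ over fresh atoms, and call the result $AS'$.

By Proposition 4, the two systems have the same consistent traces and the same defensible sets. A refutation that is stopped at its first inconsistent set compares only consistent traces. By Proposition 6, the acceptable sets of $AS'$ under $\Lambda$ are therefore those of $AS$ under $\trianglelefteq$.

Non-interference of $\Lambda$ now shows that $AS$ has the same conclusion sets over $Atoms(AS)$ under $\Lambda$ and under $\trianglelefteq$. Each full conclusion set consists of the consequences of its restriction, so the full conclusion sets agree too. As this holds for every finite system, $\trianglelefteq$ satisfies item 2 of Theorem 2. Item 4 of that theorem gives the claim. ∎

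### 6.5. Limits of the classification

Undercuts entered the necessity proof only through Proposition 9. They cannot be dispensed with.

**Proposition 12.** Let $G=(0,\infty)$, and compare non-empty multisets by their sums, larger sums being stronger. The all-links policy satisfies non-interference on finite systems without names. Its extensions on these systems are not those of any weakest-link lifting.

*Proof.* In these systems the defensible sets are the consistent traces. Let $X$ be one of maximum weight. Every consistent trace $Y$ of a rival is non-empty and satisfies $Y\trianglelefteq X$, so $X$ is acceptable.

Conversely, let $X$ be acceptable and let $Y$ be a consistent trace of maximum weight. If $X\cup Y$ is consistent, then $X\subseteq Y$. Otherwise $Y$ is refutable from $X$. The first step that changes $Y$ uses a non-empty $Z\subseteq X$ at least as heavy as $Y$, so $X$ has maximum weight.

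The maximal acceptable sets are thus the consistent traces of maximum weight. Weights add over the two parts of a union, so Proposition 4 gives non-interference.

Finally, give the rules ${\Rightarrow}q$, ${\Rightarrow}\lnot q$ and ${\Rightarrow}\lnot q\wedge p$ the same grade. No extension concludes $q$, whereas under weakest link one does. ∎

Corollary 1 cannot be extended to all systems either. Spaans's *weakening minimum* method [14] takes $G=(0,1)$ and defines $s(a)$ as follows. Take the least strength of an immediate sub-argument, or $1$ if there is none, and multiply it by the grade of the top rule if that rule is defeasible.

**Proposition 13.** The policy that orders arguments by the weakening minimum satisfies non-interference. Its extensions are not those of any weakest-link lifting.

*Proof.* We verify the conditions of Proposition 5.

For (S1), the direction $\leftarrow$ follows from Lemma 1(3) and the support of $\langle\{a,e,u\}\rangle$. For $\rightarrow$ we use induction on $W$. A defeater of $a$ in $Arg(X)$ gen-rebuts $a$ and can serve as $e$. If $a$ enters $W$ through $(S,b)$, then $s(b)=s(a)$. If $e$ serves for $b$, then $\langle(S\setminus\{a\})\cup\{e\}\rangle$ serves for $a$.

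For (S2), we rebuild each $c\in Sub(a)$ whose top rule lies in $R_i$. The result is an argument $c^*$ of $AS_i$ with the same top rule, with $DR(c^*)\subseteq DR(c)$ and with $s(c^*)\geq s(c)$. Let $D$ be the set of proper sub-arguments of $c$ with top rule in $R_i$, and assume these have been rebuilt. By Lemma 1(1) and Proposition 4(1), their conclusions and the axioms of $AS_i$ entail the antecedents of the top rule of $c$. Derive each antecedent by one strict rule from the arguments $d^*$ with $d\in D$ and finitely many axioms, and then apply the top rule.

No argument is stronger than one of its sub-arguments. So each $d^*$ is at least as strong as the weakest immediate sub-argument of $c$, and $s(c^*)\geq s(c)\geq s(a)$. Let $a_i$ be the conjunction of all the $c^*$, or a strict argument if there are none. This proves (S2).

Finally, give ${\Rightarrow}q$, ${\Rightarrow}p$ and $p\Rightarrow\lnot q$ the grade $1/2$. An argument with a consistent trace that uses the third rule has strength at most $1/4$. By (S1), no acceptable set contains that rule. Under weakest link, some extension concludes $\lnot q$. ∎

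## 7. Future Work

Proposition 13 shows that orderings which use the tree structure of arguments admit further solutions. We have not classified these. The recursive aggregation methods of [14] are a natural class to examine, including those that count repeated uses of a rule.

Totality is part of the definition of a JSBAF, and we used it throughout. For partial orderings, one first has to decide how rejection passes through a supporting set with no least member. One can then ask which partial liftings non-interference permits. Proposition 12 also leaves open the classification for systems without undercuts.

## 8. Conclusion

Over propositional logic, the admissible labelings of Deductive ASPIC$^{\ominus}$ are the same for all total orderings, because the preference test can be deferred forever along a chain of supports. Well-founded rejection removes this regress and agrees with the original definition on finite JSBAFs.

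Under the resulting semantics, four of the five postulates hold for every policy, while non-interference is highly restrictive. Among liftings of the grades of all rules in an argument, it admits only those that produce the weakest-link extensions. Among liftings of the grades of the last rules, it admits only those without effect. Within these two families, the lifting chosen by Cramer and Friese is therefore, up to equality of extensions, the only one that respects a non-trivial ranking of the rules and satisfies all five postulates.
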